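# Strict Feasibility Conditions for Generalized $P_*$-Maps on Line-Free Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved that a complementarity problem on the nonnegative orthant with a continuous $P_*$-map is strictly feasible exactly when its solution set is nonempty and bounded. We extend this equivalence to variational inequalities on every closed convex subset of $R^n$ that contains no line. The map is assumed to be continuous and to satisfy a generalized $P_*$-condition, which is defined through the gap function and uses no coordinates. The new class contains the $P_*$-maps, their block versions on Cartesian products, and the pseudomonotone maps. It contains maps that are not pseudomonotone on every proper cone of dimension at least two, and maps on the orthant that are neither $P_0$ nor pseudomonotone. On the semidefinite cone, the condition follows from an explicit eigenvalue inequality. For the maps $X\mapsto AXA^T+Q$, this inequality is also necessary for the equivalence to hold for all $Q$.

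**Key Words.** Complementarity problems, variational inequalities, strict feasibility, $P_*$-maps, pseudomonotone maps, symmetric cones.

## 1. Introduction

The inner product and norm of $R^n$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $[b]_+$ is the componentwise positive part of $b$. The space $S^m$ of real symmetric $m\times m$ matrices carries the trace inner product, and $S^m_+$ is its semidefinite cone. A closed convex cone $K$ is called proper if it is pointed and has interior points; its dual cone is $K^*$. Throughout, $K\subseteq R^n$ is a nonempty closed convex set containing no line. Given a continuous map $f:K\to R^n$, we study the problem

$$\mathrm{VI}(K,f)\qquad x\in K,\qquad \langle f(x),z-x\rangle\ge0\quad\text{for all }z\in K,$$

with solution set $\mathrm{SOL}(f)$. Put

$$D=\{y\in R^n:\ \inf_{z\in K}\langle y,z\rangle>-\infty\}.$$

A point $u\in K$ with $f(u)\in\operatorname{int}D$ is called strictly feasible, and so is a problem having such a point. If $K$ is a cone, then $D=K^*$ and $\mathrm{VI}(K,f)$ is the complementarity problem over $K$. For $K=R^n_+$, continuity shows that our definition agrees with the usual requirement $u>0$, $f(u)>0$.

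Strict feasibility is the standard hypothesis of interior-point theory (Ref. 1). For monotone problems, it is equivalent to nonemptiness and boundedness of the solution set (Refs. 2–3). Zhao and Li (Ref. 4) asked which larger classes retain this equivalence. Their Theorem 4.2 establishes it on $R^n_+$ for continuous $P_*$-maps, that is, when some $\kappa\ge0$ satisfies

$$\langle a,b\rangle+\kappa\sum_i[a_ib_i]_+\ge0,\qquad a=x-x',\quad b=f(x)-f(x'),\tag{1}$$

for all $x,x'$. One half of their proof rests on a theorem about $P_0$-functions (Ref. 5).

Two lines of work are closest to ours. The first concerns pseudomonotone maps, for which the equivalence holds on general pointed cones; see Crouzeix (Ref. 6), Facchinei and Pang (Section 2.4, Ref. 7), and He and Ng (Ref. 8). The second replaces the coordinates in (1) by the blocks of a Cartesian product (Section 3.5, Ref. 7). With a single block, that condition is just monotonicity, so it gives nothing new on an irreducible cone such as $S^m_+$. For quasi-$P_*$-maps and related classes on the orthant, strict feasibility implies solvability (Ref. 9). On symmetric cones, there are several analogues of the $P$-property, aimed mainly at solvability or uniqueness for all data (Refs. 10–12), and there are existence results for special linear maps (Ref. 13).

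Our starting point is that $\sum_i[a_ib_i]_+$ is the least total complementarity gap of two nonnegative pairs $(x,y)$, $(x',y')$ whose difference is $(a,b)$. This quantity makes sense on any $K$. It leads to a class of generalized $P_*$-maps which contains both the block $P_*$-maps and the pseudomonotone maps. Our main result, Theorem 4.1, shows that for continuous maps of this class, strict feasibility is equivalent to nonemptiness and boundedness of the solution set, and also to stability. It also gives a sharp bound on the solutions. The theorem is strictly stronger than that of Ref. 4 even on the orthant, where it allows disconnected solution sets.

Section 2 gives a sufficient condition valid for all continuous maps. Section 3 introduces the new classes and describes them on particular cones. Section 4 proves the main theorem and examines how far its hypothesis can be weakened. Section 5 contains closing comments.

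## 2. Definitions and a General Sufficient Condition

The set $D$ is a convex cone whose closure is dual to the recession cone of $K$ (Corollary 14.2.1, Ref. 14). Since $K$ contains no line, $\operatorname{int}D\neq\emptyset$. Hence $D-D=R^n$ and $D+\operatorname{int}D\subseteq\operatorname{int}D$. We use the gap function

$$\gamma(x,y)=\langle y,x\rangle-\inf_{z\in K}\langle y,z\rangle,\qquad x\in K,\ y\in D.$$

It is nonnegative, it is sublinear in $y$, and

$$\gamma(x,y)-\gamma(x',y)=\langle y,x-x'\rangle.\tag{2}$$

A point $x\in K$ is a solution if and only if $f(x)\in D$ and $\gamma(x,f(x))=0$. On a cone, $\gamma(x,y)=\langle x,y\rangle$.

For $e\in\operatorname{int}D$, the sets

$$K_R(e)=\{x\in K:\gamma(x,e)\le R\}$$

are compact. Indeed, for small $\varepsilon>0$ each function $\langle e,x\rangle\pm\varepsilon x_i$ is bounded below on $K$.

The next definition plays the role of the exceptional sequences of Ref. 4. The underlying parametric problem goes back to Eaves (Ref. 15).

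**Definition 2.1.** For $e\in\operatorname{int}D$, the exceptional set of $f$ in the direction $e$ is

$$E(e)=\bigcup_{\lambda\ge0}\mathrm{SOL}(f+\lambda e).$$

**Definition 2.2.** The problem $\mathrm{VI}(K,f)$ is stable if for every $\eta>0$ there is $\delta>0$ with the following property. Whenever $g:K\to R^n$ is continuous and $\|g-f\|\le\delta$ on

$$U_\eta=\{x\in K:\operatorname{dist}(x,\mathrm{SOL}(f))<\eta\},$$

the problem $\mathrm{VI}(K,g)$ has a solution in $U_\eta$.

For bounded solution sets, this is Facchinei's notion of stability (Ref. 16). The following theorem uses the classical truncation argument, which we include for completeness.

**Theorem 2.1.** Let $f:K\to R^n$ be continuous.

(a) If $E(e)$ is bounded for some $e\in\operatorname{int}D$, then $\mathrm{SOL}(f)$ is nonempty and bounded, and the problem is stable.

(b) A stable problem is strictly feasible.

**Proof.** (a) Choose $R>1$ with $\gamma(x,e)\le R-1$ on $E(e)$, and write $K_R=K_R(e)$. For continuous $g$, let $S(g)$ be the solution set of $\mathrm{VI}(K_R,g)$. It is nonempty, since a continuous variational inequality on a nonempty compact convex set is solvable (Ref. 17).

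A point $x\in S(g)$ minimizes $\langle g(x),\cdot\rangle$ over $K_R$, and the constraint $\gamma(\cdot,e)\le R$ satisfies Slater's condition in $K$. Thus there is $\lambda\ge0$ such that

$$x\text{ minimizes }\langle g(x)+\lambda e,\cdot\rangle\text{ over }K,\qquad\lambda\,[R-\gamma(x,e)]=0.\tag{3}$$

For $g=f$, this gives $x\in E(e)$, and then $\lambda=0$. Therefore

$$\emptyset\ne S(f)\subseteq\mathrm{SOL}(f)\subseteq E(e).$$

Given $\eta>0$, choose $\eta'\in(0,\eta)$ such that $\gamma(\cdot,e)<R$ on $U_{\eta'}$. There is $\delta>0$ such that $S(g)\subseteq U_{\eta'}$ whenever $g$ is continuous and $\|g-f\|\le\delta$ on $K_R$. Otherwise, there would be maps $g^k\to f$ uniformly on $K_R$ and points $x^k\in S(g^k)\setminus U_{\eta'}$, and a cluster point would lie in the empty set $S(f)\setminus U_{\eta'}$.

Now let $\|g-f\|\le\delta$ on $U_\eta$. Take a continuous $\chi:K\to[0,1]$ equal to $1$ on $U_{\eta'}$ and to $0$ outside $U_\eta$, and put $\tilde g=f+\chi(g-f)$. Any $x\in S(\tilde g)$ lies in $U_{\eta'}$, so $\tilde g(x)=g(x)$ and $\gamma(x,e)<R$. By (3), $x$ solves $\mathrm{VI}(K,g)$.

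(b) Fix $e\in\operatorname{int}D$. For small $\varepsilon>0$, the problem with map $f-\varepsilon e$ has a solution $u$. Then $f(u)\in D+\varepsilon e\subseteq\operatorname{int}D$. □

## 3. $P_*$-Maps Relative to a Convex Set

For $x,x'\in K$, $a\in K-K$, and $b\in R^n$, define

$$G(x,x';b)=\inf\{\gamma(x,y)+\gamma(x',y'):\ y,y'\in D,\ y-y'=b\},$$

$$\Gamma(a,b)=\inf\{G(z,z';b):\ z,z'\in K,\ z-z'=a\}.$$

Both quantities are finite and nonnegative.

**Definition 3.1.** Let $\kappa\ge0$ and $f:K\to R^n$.

(a) The map $f$ is a $P_*(\kappa)$-map relative to $K$ if, for all $x,x'\in K$,

$$\langle a,b\rangle+\kappa\,\Gamma(a,b)\ge0,\qquad a=x-x',\quad b=f(x)-f(x').\tag{4}$$

(b) The map $f$ is a generalized $P_*(\kappa)$-map relative to $K$ if, for every ordered pair $x,x'\in K$, there is $t>0$ such that

$$\langle x-x',b\rangle+\kappa\,G(x,x';b)\ge0,\qquad b=f(x)-tf(x').\tag{5}$$

Since $\Gamma(x-x',b)\le G(x,x';b)$, property (a) implies (b) with $t=1$. We shall use (5) in the following form, which for matrices on the orthant is a familiar estimate of interior-point theory (Ref. 1).

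**Lemma 3.1.** Inequality (5) holds if and only if, for all $y,y'\in D$ with $y-y'=b$,

$$\gamma(x,y')+\gamma(x',y)\le(1+\kappa)[\gamma(x,y)+\gamma(x',y')].\tag{6}$$

**Proof.** By (2), the right side of (6) minus the left side equals

$$\langle x-x',b\rangle+\kappa[\gamma(x,y)+\gamma(x',y')].$$

Take the infimum over $y,y'$. □

Recall that $f$ is pseudomonotone if $\langle f(x'),x-x'\rangle\ge0$ implies $\langle f(x),x-x'\rangle\ge0$. The next result locates the earlier classes. The description of pseudomonotonicity by a multiplier in part (c) is folklore.

**Proposition 3.1.**

(a) For $K=R^n_+$, condition (4) is exactly (1).

(b) Let $K=K_1\times\dots\times K_l$. If $f$ satisfies (1) on $K$ with the block inner products $\langle a_i,b_i\rangle$ in place of $a_ib_i$, then $f$ is a $P_*(\kappa)$-map relative to $K$.

(c) The generalized $P_*(0)$-maps are exactly the pseudomonotone maps.

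(d) Let $K$ be a cone and $f_0$ a generalized $P_*(\kappa)$-map. Let $\rho:K\to(0,\infty)$, and let $\psi:K\to K$ satisfy $\psi(x)-x\in K$ and $cx-\psi(x)\in K$ for a constant $c\ge1$. Then $f(x)=\rho(x)f_0(\psi(x))$ is a generalized $P_*(\kappa')$-map, where $1+\kappa'=c(1+\kappa)$.

**Proof.** By (2), $\gamma(x,y)+\gamma(x',y')\ge\langle x-x',y-y'\rangle$. Hence $\Gamma(a,b)\ge[\langle a,b\rangle]_+$ on every set. On a Cartesian product, $\gamma$ and $\Gamma$ are sums over the factors. This proves (b).

On the half-line, the choice $z=[a]_+$, $z'=[-a]_+$, $y=[b]_+$, $y'=[-b]_+$ gives $\Gamma(a,b)=[ab]_+$. This proves (a).

For (c), put $\alpha=\langle f(x),x-x'\rangle$ and $\beta=\langle f(x'),x-x'\rangle$. With $\kappa=0$, condition (5) reads $\alpha\ge t\beta$, which implies pseudomonotonicity. Conversely, let $f$ be pseudomonotone. If $\beta>0$, exchanging $x$ and $x'$ in the definition shows that $\alpha>0$, and we take $t=\alpha/\beta$. If $\beta=0$, any $t$ works. If $\beta<0$, any large $t$ works.

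For (d), let $t_0$ be the multiplier of $f_0$ for the pair $\psi(x),\psi(x')$, and put $t=t_0\rho(x)/\rho(x')$. Then $b=f(x)-tf(x')$ is a positive multiple of $f_0(\psi(x))-t_0f_0(\psi(x'))$. Inequality (6) is positively homogeneous in $(y,y')$. Thus, for $y,y'\in K^*$ with $y-y'=b$,

$$\begin{aligned}\langle x,y'\rangle+\langle x',y\rangle&\le\langle\psi(x),y'\rangle+\langle\psi(x'),y\rangle\\&\le(1+\kappa)[\langle\psi(x),y\rangle+\langle\psi(x'),y'\rangle]\\&\le c(1+\kappa)[\langle x,y\rangle+\langle x',y'\rangle].\end{aligned}$$

Lemma 3.1 completes the proof. □

**Example 3.1.** Let $K=R^2_+$, $\varphi(s)=s(2+\sin s)$, and

$$f(x)=(\varphi(x_2)-5,\ 5-\varphi(x_1)).$$

The map $(x_2-5,\,5-x_1)$ is monotone, and $s\le\varphi(s)\le3s$ for $s\ge0$. By Proposition 3.1(d), $f$ is a generalized $P_*(2)$-map.

The solutions are the points with $\varphi(x_1)=\varphi(x_2)=5$. The analytic function $\varphi-5$ alternates in sign at $0,\pi,3\pi/2,2\pi$ and is positive beyond $5$. Hence the solution set is finite and has at least nine points. It is not convex, so $f$ is not pseudomonotone. For $x=(\pi,3\pi/2)$ and $x'=(0,\pi)$, both products $(x_i-x_i')[f_i(x)-f_i(x')]$ are negative, so $f$ is not a $P_0$-function.

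For the rest of this section, $K$ is a proper cone. Define

$$N(a,b)=\inf\{\langle p,q\rangle:\ p\pm a\in K,\ q\pm b\in K^*\}.$$

The substitution $p=z+z'$, $q=y+y'$ gives $2\Gamma(a,b)=N(a,b)+\langle a,b\rangle$. Thus the inequality in (4) is equivalent to

$$\langle a,b\rangle\ge-\theta N(a,b),\qquad\theta=\kappa/(2+\kappa)\in[0,1).\tag{7}$$

This condition goes beyond pseudomonotonicity whether or not $K$ is a product.

**Proposition 3.2.** Let $K\subset R^n$ be a proper cone, $n\ge2$, and $\kappa>0$. There are a linear map $M$ and $\varepsilon>0$ such that $f=M+r$ is a $P_*(\kappa)$-map relative to $K$ for every $r:K\to R^n$ with Lipschitz constant $\varepsilon$. Some of these maps are not pseudomonotone.

**Proof.** Choose orthogonal unit vectors $u,w$ and $\rho>0$ such that $K$ contains the closed ball of radius $2\rho$ about $u$. Put

$$Mh=h-\langle u,h\rangle u+\langle u,h\rangle w-\langle w,h\rangle u.$$

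Then $Mu=w$ and $\langle h,Mh\rangle=\|h\|^2-\langle u,h\rangle^2$. For $x\ne x'$, let

$$h=(x-x')/\|x-x'\|,\qquad k=[f(x)-f(x')]/\|x-x'\|.$$

By homogeneity, it suffices to check (7) for $(h,k)$. Since $\|k-Mh\|\le\varepsilon$,

$$\langle h,k\rangle\ge1-\langle u,h\rangle^2-\varepsilon\ge-\varepsilon.$$

Only the case $\langle h,k\rangle<0$ needs attention, and then $\langle u,h\rangle^2>1-\varepsilon$. Exchanging $x$ and $x'$ if necessary, we have $\|h-u\|\le\rho$ and $\|k\|\ge1/2$, provided that $\varepsilon$ is small.

Put $s=k/\|k\|$, so that $h\pm\rho s\in K$. If $p\pm h\in K$ and $q\pm k\in K^*$, then

$$0\le\langle h+\rho s,q-k\rangle+\langle h-\rho s,q+k\rangle=2\langle h,q\rangle-2\rho\|k\|.$$

As $q\in K^*$, it follows that $\langle p,q\rangle\ge\langle h,q\rangle\ge\rho/2$. Hence (7) holds if also $\varepsilon\le\theta\rho/2$.

Finally, $r(x)=-\varepsilon x$ gives $f(0)=0$ and $\langle f(u),u\rangle=-\varepsilon$, which violates pseudomonotonicity. □

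We now compute $N$ when $K$ is symmetric, that is, self-dual and homogeneous. Let $\operatorname{Aut}K$ be the group of linear maps $g$ with $gK=K$. By self-duality, $g^{-T}\in\operatorname{Aut}K$ whenever $g\in\operatorname{Aut}K$. We use the Nesterov–Todd scaling (Refs. 18–19): for $p,q\in\operatorname{int}K$, there is $g\in\operatorname{Aut}K$ with $gp=g^{-T}q$.

**Lemma 3.2.** If $K$ is a symmetric cone, then

$$N(a,b)=\inf_{g\in\operatorname{Aut}K}\tfrac12\big(\|ga\|^2+\|g^{-T}b\|^2\big).\tag{8}$$

**Proof.** Moreau's decomposition gives $a=a^+-a^-$ with orthogonal $a^+,a^-\in K$, and similarly for $b$. The choice $p=a^++a^-$, $q=b^++b^-$ shows that $N(a,b)\le\|a\|\|b\|$. Since $N(ga,g^{-T}b)=N(a,b)$, the left side of (8) is at most the right side.

Conversely, let $p\pm a\in K$ and $q\pm b\in K$. Adding arbitrarily small interior vectors, we may assume that $p,q\in\operatorname{int}K$. Choose $g$ with $gp=g^{-T}q=z$. Then $z\pm ga\in K$, so

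$$0\le\langle z+ga,z-ga\rangle=\|z\|^2-\|ga\|^2.$$

Likewise $\|g^{-T}b\|\le\|z\|$. Since $\|z\|^2=\langle p,q\rangle$, the reverse inequality follows. □

On the semidefinite cone, the infimum has a closed form. The proof borrows the minimal-vector device of Kempf and Ness (Ref. 20).

**Theorem 3.1.** For $K=S^m_+$ and $U,V\in S^m$,

$$N(U,V)=\sum_i|\lambda_i(UV)|,$$

where the $\lambda_i(UV)$ are the complex eigenvalues of $UV$. Consequently, $f$ is a $P_*(\kappa)$-map relative to $S^m_+$ if and only if, for all $X,X'\in S^m_+$, the eigenvalues of $(X-X')[f(X)-f(X')]$ satisfy

$$\sum_i\operatorname{Re}\lambda_i\ge-\theta\sum_i|\lambda_i|,\tag{9}$$

with $\theta=\kappa/(2+\kappa)$.

**Proof.** The automorphisms of $S^m_+$ are the congruences. By (8), $N(U,V)$ is the minimum of $\frac12(\|U'\|^2+\|V'\|^2)$ over the closure $\mathcal O$ of the set

$$\{(CUC^T,\ C^{-T}VC^{-1}):\ C\text{ invertible}\}.$$

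The set $\mathcal O$ is invariant under these transformations, and the characteristic polynomial of $U'V'$ is constant on it.

Let $(U_0,V_0)$ be a minimizer. Taking $C=\exp(sH)$ with $H\in S^m$ and differentiating at $s=0$ gives $\operatorname{tr}[H(U_0^2-V_0^2)]=0$. Hence $U_0^2=V_0^2$. The matrix $Z=U_0V_0$ then satisfies $ZZ^T=Z^TZ=U_0^4$. It is normal, so the moduli of its eigenvalues are the eigenvalues of $U_0^2$. Therefore

$$\sum_i|\lambda_i(UV)|=\operatorname{tr}U_0^2=\tfrac12(\|U_0\|^2+\|V_0\|^2)=N(U,V).$$

The last assertion follows from (7). □

On symmetric cones, the condition can also be checked on the derivative, with no loss in $\kappa$. Jacobians of $P_*$-maps on the orthant were considered in Ref. 21. For matrices, Ma, Végh, and Vladu (Theorem 1.1, Ref. 22) express the best $\kappa$ through an operator norm under diagonal scalings, and inequality (10) below is of the same kind. We combine it with Minty's change of variables (Ref. 23).

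**Theorem 3.2.** Let $K\subset R^n$ be a symmetric cone, and let $f:R^n\to R^n$ be continuously differentiable. The following are equivalent:

(a) Inequality (7) holds for $(h,f'(x)h)$, for all $x,h\in R^n$.

(b) Inequality (7) holds for $(x-x',f(x)-f(x'))$, for all $x,x'\in R^n$.

**Proof.** Put $L=(1+\kappa)^{1/2}$. Expanding squares and using (8), we see that (7) is equivalent to

$$\|ga-g^{-T}b\|\le L\|ga+g^{-T}b\|\qquad\text{for all }g\in\operatorname{Aut}K.\tag{10}$$

This condition is closed and homogeneous in $(a,b)$, so (b) implies (a).

Assume (a), fix $g$, and let $F(z)=g^{-T}f(g^{-1}z)$. Then

$$\|h-F'(z)h\|\le L\|h+F'(z)h\|\qquad\text{for all }z,h.\tag{11}$$

In particular, $2\|h\|\le(1+L)\|h+F'(z)h\|$. Hadamard's theorem states that a $C^1$ map of $R^n$ into itself whose derivatives have uniformly bounded inverses is a diffeomorphism onto $R^n$ (Theorem 5.3.10, Ref. 24). It applies to $I+F$.

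By (11), the derivative of $(I-F)\circ(I+F)^{-1}$ has norm at most $L$ everywhere, so this map is $L$-Lipschitz. Evaluating it at $(I+F)(gx)$ and $(I+F)(gx')$ gives the inequality in (10) for $a=x-x'$, $b=f(x)-f(x')$. As $g$ was arbitrary, (b) follows. □

## 4. Equivalent Conditions for Strict Feasibility

In Ref. 4, strict feasibility is deduced from boundedness by means of the $P_0$-property. Example 3.1 shows that this route is not available here. Both implications will instead come from (6).

**Theorem 4.1.** Let $K\subseteq R^n$ be a nonempty closed convex set containing no line, and let $f:K\to R^n$ be a continuous generalized $P_*(\kappa)$-map relative to $K$. The following are equivalent:

(C1) $\mathrm{VI}(K,f)$ is strictly feasible.

(C2) $\mathrm{SOL}(f)$ is nonempty and bounded.

(C3) $\mathrm{VI}(K,f)$ is stable.

(C4) $E(e)$ is bounded for some $e\in\operatorname{int}D$.

(C5) $E(e)$ is bounded for every $e\in\operatorname{int}D$.

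Moreover, every strictly feasible point $u$ and every solution $x$ satisfy

$$\gamma(x,f(u))\le(1+\kappa)\,\gamma(u,f(u)).\tag{12}$$

**Proof.** By Theorem 2.1, (C4) implies (C2) and (C3), and (C3) implies (C1). Clearly (C5) implies (C4). Two implications remain.

(C1) ⇒ (C4). Let $u$ be strictly feasible, and put $v=f(u)\in\operatorname{int}D$. If $x\in E(v)$, then for some $\lambda\ge0$,

$$y=f(x)+\lambda v\in D,\qquad\gamma(x,y)=0.$$

Let $t>0$ be the multiplier in (5) for the pair $x,u$, and put $y'=(t+\lambda)v$. Then $y'\in D$ and $y-y'=f(x)-tf(u)$. Lemma 3.1 gives

$$\gamma(x,y')\le(1+\kappa)\gamma(u,y').$$

Dividing by $t+\lambda$, we obtain (12) for every $x\in E(v)$, and in particular for every solution. Thus $E(v)$ lies in one of the compact sets $K_R(v)$.

(C2) ⇒ (C5). Fix $x^*\in\mathrm{SOL}(f)$ and $e\in\operatorname{int}D$. If $x\in E(e)\setminus\mathrm{SOL}(f)$, then for some $\lambda>0$,

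$$y=f(x)+\lambda e\in D,\qquad\gamma(x,y)=0.$$

Let $t>0$ be the multiplier for the pair $x,x^*$, and put $y'=tf(x^*)+\lambda e$. Again $y'\in D$ and $y-y'=f(x)-tf(x^*)$. Lemma 3.1 and (2) give

$$\langle y',x-x^*\rangle=\gamma(x,y')-\gamma(x^*,y')\le\kappa\,\gamma(x^*,y').$$

Since $x^*$ is a solution, the left side is at least $\lambda\langle e,x-x^*\rangle$. By sublinearity, $\gamma(x^*,y')\le\lambda\gamma(x^*,e)$. Dividing by $\lambda$ and using (2) once more, we get

$$\gamma(x,e)\le(1+\kappa)\,\gamma(x^*,e).$$

Hence $E(e)\setminus\mathrm{SOL}(f)$ is bounded. By (C2), so is $E(e)$. □

By Proposition 3.1, this theorem contains Theorem 4.2 of Ref. 4, its block version, and the equivalence for continuous pseudomonotone maps. The equivalence with stability needs no differentiability.

The constant in (12) cannot be lowered. On $R^2_+$, the map $f(x)=((1+\kappa)x_2,\ 1-x_1)$ satisfies (1), and equality holds in (12) for $u=(0,1)$ and $x=(1,0)$.

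Combining Theorems 3.1, 3.2, and 4.1 gives an explicit statement for semidefinite problems.

**Corollary 4.1.** Let $0\le\theta<1$, and assume one of the following:

(a) $f:S^m_+\to S^m$ is continuous, and the eigenvalues of $(X-X')[f(X)-f(X')]$ satisfy (9) for all $X,X'\in S^m_+$.

(b) $f:S^m\to S^m$ is continuously differentiable, and the eigenvalues of $H\,[f'(X)H]$ satisfy (9) for all $X,H\in S^m$.

Then the problem

$$X\succeq0,\qquad f(X)\succeq0,\qquad\operatorname{tr}[Xf(X)]=0$$

has a nonempty bounded solution set if and only if $f(U)\succ0$ for some $U\succeq0$.

We next show that no weaker closed, homogeneous, and order-preserving condition on these eigenvalues will do.

**Theorem 4.2.** Let $\Lambda\subseteq\mathbb C^m$ be nonempty, closed, and invariant under permutations and positive scalings, with $\Lambda+R^m_+\subseteq\Lambda$. Call $f:S^m_+\to S^m$ a $\Lambda$-map if the eigenvalue vector of $(X-X')[f(X)-f(X')]$ always lies in $\Lambda$. Then (C1) and (C2) are equivalent for all continuous $\Lambda$-maps if and only if (9) holds throughout $\Lambda$ for some $\theta\in[0,1)$.

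**Proof.** Sufficiency is Corollary 4.1. Suppose that no $\theta<1$ works. Normalizing and passing to a limit, we find $\lambda\in\Lambda$ with

$$\sum_i\operatorname{Re}\lambda_i=-\sum_i|\lambda_i|=-1.$$

Thus $\lambda$ is real, nonpositive, and nonzero. The assumptions on $\Lambda$ now give $(-s,0,\dots,0)\in\Lambda$ for all $s\ge0$.

Let $J=\operatorname{diag}(1,0,\dots,0)$ and $f(X)=I-(1+X_{11})J$. The eigenvalues of $(X-X')[f(X)-f(X')]$ are $-(X_{11}-X'_{11})^2,0,\dots,0$, so $f$ is a $\Lambda$-map. Since $f(X)_{11}=-X_{11}$, the problem is not strictly feasible. Every feasible $X$ has $X_{11}=0$, and then $\operatorname{tr}[Xf(X)]=\operatorname{tr}X$. Hence $\mathrm{SOL}(f)=\{0\}$. □

For one standard family of maps, our condition is necessary for each individual member. The problem with $f(X)=AXA^T+Q$ is known to be uniquely solvable for all $Q$ exactly when $A+A^T$ is definite; see Ref. 25. The next theorem includes singular $A$, for which strict feasibility depends on $Q$.

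**Theorem 4.3.** Let $A$ be a real $m\times m$ matrix and $K=S^m_+$. The following are equivalent:

(a) For every $Q\in S^m$, conditions (C1) and (C2) are equivalent for $f(X)=AXA^T+Q$.

(b) For $v\in R^m$, $v^TAv=0$ implies $A^Tv=0$.

(c) The map $X\mapsto AXA^T$ is a $P_*(\kappa)$-map relative to $S^m_+$ for some $\kappa\ge0$.

**Proof.** Condition (4) is unaffected by adding a constant to $f$, so (c) implies (a) by Theorem 4.1.

Suppose that (b) fails for a unit vector $v$, and take $Q=I-vv^T$. Then $svv^T$ is a solution for every $s\ge0$. On the other hand, $f(I)=AA^T+Q\succ0$, because $A^Tv\neq0$. Hence (a) fails.

Assume (b), and write $A=S+T$ with $S$ symmetric and $T$ skew-symmetric. The zero set of $v^TSv$ is the subspace $\ker A^T$. An indefinite form has two zeros whose sum is not a zero, so $S$ is semidefinite. Replacing $A$ by $-A$ if necessary, we may assume that $S\succeq0$.

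By (b), $\ker S\subseteq\ker T$. Thus $T=PTP$, where $P$ is the orthogonal projection onto the range of $S$. Consequently, there is $\alpha\in[0,\pi/2)$ such that

$$|z^*Tz|\le(\tan\alpha)\,z^*Sz\qquad\text{for all }z\in\mathbb C^m.$$

Since $z^*Tz$ is purely imaginary, $z^*Az$ lies in the closed sector $|\arg\zeta|\le\alpha$. It vanishes only if $Pz=0$, and then $A^Tz=0$.

Let $H\in S^m$ and $HAHA^Tz=\lambda z$, with $\lambda\ne0$ and $z\ne0$. Then $A^Tz\ne0$, so $z^*Az\ne0$. For $w=HA^Tz$, we have

$$w^*Aw=z^*AHAw=\lambda\,z^*Az.$$

Therefore $|\arg\lambda|\le2\alpha<\pi$, and (9) holds with $\theta=\max\{0,-\cos2\alpha\}<1$. Theorem 3.1 gives (c). □

**Example 4.1.** The matrix

$$A=\begin{bmatrix}1&2&0\\-2&1&0\\0&0&0\end{bmatrix}$$

satisfies (b). Since $(AXA^T)_{33}=0$ and $AA^T=\operatorname{diag}(5,5,0)$, the problem is strictly feasible exactly when $Q_{33}>0$. Its solution set is therefore nonempty and bounded exactly for these $Q$.

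The pseudomonotone theory does not give this result. For $Q=\operatorname{diag}(-5,-5,1)$, $X'=\operatorname{diag}(1,1,0)$, and $X=\operatorname{diag}(2,0,0)$, we have

$$\langle f(X'),X-X'\rangle=0,\qquad\langle f(X),X-X'\rangle=-6.$$

Several $P$-properties on symmetric cones are stated through the Jordan product $(UV+VU)/2$; see Ref. 10. Our last example shows that Corollary 4.1 becomes false, for every $\theta>0$, if this product replaces $UV$.

**Example 4.2.** For $0<\varepsilon\le1/5$, define a linear map on $S^2$ by

$$X=\begin{bmatrix}x_1&x_2\\x_2&x_3\end{bmatrix},\qquad f(X)=\begin{bmatrix}\varepsilon x_2&x_2\\x_2&x_3\end{bmatrix}.$$

The point $(x_1,x_2,x_3)=(1,\varepsilon,2)$ is strictly feasible, while $\operatorname{diag}(s,0)$ is a solution for every $s\ge0$.

For any $X\in S^2$, the matrix $Z=[Xf(X)+f(X)X]/2$ satisfies

$$\operatorname{tr}Z=\varepsilon x_1x_2+2x_2^2+x_3^2,\qquad2Z_{12}=x_2(x_1+2x_3+\varepsilon x_2).$$

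If $\operatorname{tr}Z<0$, then $|x_2|<\varepsilon|x_1|/2$ and $|x_3|<\varepsilon|x_1|$. Hence

$$|\lambda_1(Z)|+|\lambda_2(Z)|\ge2|Z_{12}|\ge|x_1x_2|/2.$$

Since $\operatorname{tr}Z\ge-\varepsilon|x_1x_2|$, the eigenvalues of $Z$ always satisfy (9) with $\theta=2\varepsilon$.

## 5. Final Remarks

Theorem 4.1 answers the question of Ref. 4 with a class that needs neither coordinates, nor a product structure, nor the $P_0$-property. The single inequality (6) accounts for the equivalence for $P_*$-maps, block $P_*$-maps, and pseudomonotone maps, and it covers further maps on every proper cone of dimension at least two. Theorems 4.2 and 4.3 give two precise senses in which the resulting eigenvalue condition is optimal. We do not claim that the generalized $P_*$-condition is necessary for an arbitrary continuous map.

Our results concern single-valued maps in finite dimensions. They do not include the multivalued or infinite-dimensional statements in Refs. 3, 6, and 8, or the existence results of Ref. 9. In Corollary 4.1(b), the derivative condition is imposed on all of $S^m$; we do not know whether it is enough to impose it on $S^m_+$.
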